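# ROOT-N NORMALITY OF A KIEFER-WOLFOWITZ TYPE PROCEDURE WHEN THE RADIUS OF SYMMETRY IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let $M(x)$ be a locally Lipschitz regression function on $\mathbb R^d$ with a well separated maximum at $\theta$, and suppose that $M$ is symmetric about $\theta$ within an unknown distance $\rho>0$. Let the errors have uniformly integrable squares and variances bounded away from zero. These hypotheses are weaker than those under which Derman [7] obtained a normal limit for the Kiefer-Wolfowitz procedure, at rates slower than $N^{-1/2}$ in the number $N$ of observations.

We give a modified procedure which is asymptotically normal at the rate $N^{-1/2}$. Its covariance is an explicit matrix $V(r)$, where $r$ is $\rho$ rounded down to a preassigned set. If $M$ is continuously differentiable and the error variance is continuous, the trace of $V(r)$ is the information bound for all sequential procedures, given symmetry within distance $r$. We then determine exactly how much of the unknown radius a procedure can use at every $M$: any fixed fraction less than one, but not the whole. Finally, no positive monotone bound on the asymmetry of $M$, however small, permits the rate $N^{-1/2}$.

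**2. Introduction.** An observation at the level $x$ has distribution $H(y\mid x)$, measurable in $x$, with mean $M(x)$ and variance $\sigma^2(x)$. To locate the maximum $\theta$ when $d=1$, Kiefer and Wolfowitz [14] proposed the recursion
$$Z_{n+1}=Z_n+\frac{a_n}{c_n}(y_n^+-y_n^-),$$
where $y_n^\pm$ are independent observations at $Z_n\pm c_n$ and the span $c_n$ tends to zero. Derman [7, Theorem 2] proved that $n^\alpha(Z_n-\theta)$ has a normal limit, with an exponent $\alpha<\frac12$ determined by $a_n$ and $c_n$. He assumed that $M$ is unimodal, that the errors have bounded moments of all orders, that $\sigma^2$ is bounded away from zero and continuous at $\theta$, and that $M$ is locally parabolic in a sense which includes
$$-cK_2(x-\theta)^2\le (M(x+c)-M(x-c))(x-\theta)\le -cK_1(x-\theta)^2,\qquad 0<c<C_0. \tag{1}$$
Inequality (1) makes $M$ locally Lipschitz. Letting $x\to\theta$ then shows that $M(\theta+c)=M(\theta-c)$ for $c<C_0$. The constant $C_0$ is not known to the experimenter.

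The closest later results are those of Burkholder [4] and Sacks [20], who related the speed of convergence to the symmetry of $M$ near $\theta$. In Sacks' theorem the normalizing factor is $n^{1/2}c_n$, and under symmetry $c_n$ may tend to zero slowly. If a radius of symmetry is *known*, the span may be held fixed below it. The scheme is then a Robbins-Monro process, and the rate $n^{-1/2}$ follows from the classical theory under its usual conditions. That observation is not new.

Without symmetry, the optimal rate for smoothness of order $\beta$ is $n^{-(\beta-1)/(2\beta)}$ (Fabian [11], Polyak and Tsybakov [18]). Normal limits for averaged schemes are given in [8] and [16], and the dependence on dimension is studied in [1] and [24]. All these rates for $\theta$ are slower than $n^{-1/2}$. The root-$n$ limit theorem of Chen, Lai, Li and Zhang [5] concerns a different model, in which both evaluations in a difference share the same random input. Efficient procedures are known for finding a root [22], [23] and for the centre of a symmetric density [21]. Bercu and Fraysse [2] estimate the shift of a symmetric regression function recursively from a design which is given rather than chosen.

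As far as we know, the best variance in Derman's setting, and the extent to which it can be reached when the radius is unknown, have not been determined. These are the questions treated here. Our upper bounds are limits for a fixed $H$. No uniformity in $H$ is claimed, and the constants in the procedure are chosen for ease of proof.

Several of our devices are borrowed. Randomized differences appear in [18], estimated gains in [22], and medians of means in [17]. The choice of spans is an optimum allocation in the sense of Elfving [10], with Neyman's rule for unequal variances. The radius is chosen in the manner of Lepski [15], and the fact that it can be approached from one side only recalls Donoho [9]. The change of measure in Section 7 is of the kind used by Brown and Low [3]. Unattainable information bounds were found in other problems by Ritov and Bickel [19].

Like Derman, we treat the second moment by a lemma of Chung. The form we need follows at once from [6, Lemmas 1 and 2].

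LEMMA. *If $b_n\ge0$ and $b_{n+1}=(1-\alpha_n/n)b_n+\beta_n/n^2$, where $\alpha_n\to\alpha>1$ and $\beta_n\to\beta>0$, then $nb_n\to\beta/(\alpha-1)$.*

By a *procedure* we mean any rule which chooses each level in $\mathbb R^d$ from the earlier observations, possibly with randomization, and reports an estimate $T_N$ after $N$ observations. Inequalities between symmetric matrices refer to the order of quadratic forms. We write $[y]_B=\max(-B,\min(y,B))$.

**3. The Procedure.** The following conditions will be used.

CONDITION 1. *$M$ is Lipschitz on bounded sets, and $\sup_{|x-\theta|\ge\epsilon}M(x)<M(\theta)$ for every $\epsilon>0$.*

CONDITION 2. *$\inf_x\sigma(x)>0$, and*
$$\lim_{B\to\infty}\ \sup_x\int_{|y-M(x)|>B}(y-M(x))^2\,dH(y\mid x)=0.$$

CONDITION 3. *$M(\theta+u)=M(\theta-u)$ for all sufficiently small $u$.*

Condition 2 implies that $\sigma$ is bounded. By the remark after (1), the hypotheses of Derman's theorem imply all three conditions. We assume no curvature at $\theta$ and no continuity of $\sigma$. For example, $M(x)=-|x|^4$ and $M(x)=-|x|$ are admitted.

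Fix a number $R>0$, the largest span to be allowed. The *radius* $\rho$ of $H$ is the largest $r\le R$ such that $M(\theta+u)=M(\theta-u)$ for $|u|\le r$. For almost all $u$ put
$$g(u)=\nabla M(\theta+u),\qquad s(u)=\tfrac12\{\sigma(\theta+u)+\sigma(\theta-u)\},\qquad f(u)=g(u)/s(u).$$
For $0<r\le\rho$, let $\mathcal J(r)$ be the closure of the set of matrices $\int ff^{\mathsf T}p\,du$, where $p$ runs over the probability densities on $|u|\le r$.

This set is compact and convex. The uniform density gives a nonsingular member, since otherwise $M$ would be constant on a segment through $\theta$. The function $\operatorname{tr}J^{-1}$ is strictly convex and tends to infinity near singular matrices, so it has a unique minimizer $J(r)$ in $\mathcal J(r)$. Define
$$V(r)=J(r)^{-1}.$$
Clearly $\operatorname{tr}V(r)$ is nonincreasing in $r$. For $d=1$,
$$V(r)=\operatorname*{ess\,inf}_{0<c<r}\left\{\frac{\sigma(\theta+c)+\sigma(\theta-c)}{2M'(\theta+c)}\right\}^2. \tag{2}$$

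Call $G\subset(0,R]$ a *ladder* if it is relatively closed, has infimum zero, and contains no strictly decreasing sequence with a positive limit. An example is $\{R\gamma^j:j\ge0\}$ with $0<\gamma<1$. Write $\lfloor a\rfloor$ for the largest element of $G$ not exceeding $a$.

Fix a ladder $G$ and a smooth even density $\kappa$ supported in the unit ball. Let $W$ have density $\kappa$, and put
$$\kappa_k(u)=k^d\kappa(ku),\qquad M_k=M*\kappa_k,\qquad \sigma_k^2=\sigma^2*\kappa_k.$$
On bounded sets $\nabla M_k$ is bounded, and both $\nabla M_k$ and $\sigma_k^2$ have Lipschitz constants $O(k)$.

Stage $k$ of the procedure consists of the steps $n$ with $2^{k-1}\le n<2^k$, and is preceded by a survey. Quantities with a hat belong to the current stage. Ties are broken by fixed rules.

*The survey.* Let $L_k$ consist of the points of $k^{-4}\mathbb Z^d$ of norm at most $k$. For $x\in L_k$, let $\hat M(x)$ be the median of $2k^2+1$ means, each of $k^9$ observations at $x$.

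Next, $k^6$ times independently, draw $W$ and take two observations $y,y'$ at $x+W/k$. Let $\hat\sigma^2(x)$ be $1/k$ plus the average of the numbers $\min\{(y-y')^2/2,\,k\}$. Extend $\hat M$ and $\hat\sigma$ to $\mathbb R^d$ by taking the value at the nearest point of $L_k$.

*The centre and the radius.* Let $\hat x$ maximize $\hat M$ on $L_k$. Accept a pair $(t,a)\in L_k\times(0,R]$ if
$$|t-\hat x|\le a/4\qquad\text{and}\qquad |\hat M(t+u)-\hat M(t-u)|\le k^{-3}\ \text{ for all }|u|<a.$$
The pair $(\hat x,a)$ is accepted for small $a$. Since $L_k$ is finite and the balls are open, there is an accepted pair $(\hat t,\hat\rho)$ with largest second coordinate. Put $\hat r=\lfloor\hat\rho\rfloor$.

*The spans.* Define
$$\hat m(u)=\tfrac12\{\hat M(\hat t+u)+\hat M(\hat t-u)\},\qquad \hat g=\nabla(\hat m*\kappa_k),\qquad \hat s(u)=\tfrac12\{\hat\sigma(\hat t+u)+\hat\sigma(\hat t-u)\}.$$
Thus $\hat m$ and $\hat s$ are even and $\hat g$ is odd. Choose $u_1,\dots,u_k\in k^{-4}\mathbb Z^d$, of norm at most $\hat r-1/k$ and not necessarily distinct, to minimize $\operatorname{tr}\hat J^{-1}$, where
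$$\hat J=\frac1k\sum_{i=1}^k\frac{\hat g(u_i)\hat g(u_i)^{\mathsf T}}{\hat s(u_i)^2}.$$
To draw a span $c$, choose $i$ uniformly and take $c=\pm u_i$ with probabilities $\hat\sigma(\hat t\pm u_i)/(2\hat s(u_i))$. Its weight is
$$w(c)=\frac{\hat J^{-1}\hat g(c)}{\hat s(c)\,\hat\sigma(\hat t+c)}.$$
If no nonsingular $\hat J$ is available, or if some $|w(\pm u_i)|$ exceeds $k$, the stage is called idle and we take $c=0$, $w=0$.

In a stage which is not idle, averaging over $c$ gives, for any function $F$,
$$E\,w(c)F(c)=\hat J^{-1}\frac1k\sum_{i=1}^k\frac{\hat g(u_i)}{\hat s(u_i)^2}\,\frac{F(u_i)-F(-u_i)}2, \tag{3}$$
and also
$$E\,w(c)w(c)^{\mathsf T}\hat\sigma^2(\hat t+c)=\hat J^{-1}. \tag{4}$$
By (3), the weights produce central differences on the average.

*The recursion.* Let $Z_1$ be any fixed point. At step $n$ put $X_n=Z_n$ if $|Z_n-\hat t|\le k^{-2}$, and $X_n=\hat t$ otherwise. Draw $c_n$ and $W_n$ independently, take one observation $y_n$ at $x_n=X_n+c_n+W_n/k$, and set
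$$Z_{n+1}=Z_n-\frac1n\Big\{Z_n-X_n+w(c_n)\,[y_n-\hat m(c_n)]_n\Big\}. \tag{5}$$
The estimate $T_N$ is the latest iterate. The first $k$ surveys use $O(k^{5d+12})$ observations. Hence the number of steps completed after $N$ observations is nonrandom and equals
$$n=N-O((\log N)^{5d+12}). \tag{6}$$

**4. A Convergence Theorem.** In this section and the next, Conditions 1, 2 and 3 are assumed, and $r=\lfloor\rho\rfloor$.

Let $A_k$ be the event that, in survey $k$, every median is within $k^{-4}$ of the corresponding value of $M$, and every average used for $\hat\sigma^2$ is within $1/k$ of its expectation. For large $k$, Chebyshev's inequality shows that each mean errs by more than $k^{-4}$ with probability at most $\frac14$. Hoeffding's inequality, applied to the medians and to the averages, then gives
$$P(A_k^c)=O(k^{5d}e^{-k^2/4}). \tag{7}$$
This is $O(n^{-p})$ for every $p$ when $n$ belongs to stage $k$.

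In statements made on $A_k$, the symbols $O$ and $o$ stand for nonrandom bounds as $k\to\infty$. By Condition 2, the truncation at $k$ changes the expectation of $(y-y')^2/2$ by $o(1)$, uniformly in the level. Hence on $A_k$, uniformly on bounded sets,
$$\hat M=M+O(k^{-4}),\qquad \hat\sigma^2=\sigma_k^2+o(1). \tag{8}$$

LEMMA 1. *On $A_k$, for all large $k$, we have $\hat t=\theta+O(k^{-3})$ and $\hat r=r$.*

PROOF. The definition of $A_k$ gives $M(\hat x)\ge M(\theta)-O(k^{-4})$, so $\hat x=\theta+o(1)$ by Condition 1. If $t$ is the point of $L_k$ nearest to $\theta$, then (8) shows that $(t,\rho)$ is accepted. Thus $\hat\rho\ge\rho$.

Put $e=\hat t-\theta$. Then $|e|\le\hat\rho/4+o(1)<\hat\rho$, and by (8)
$$|M(\theta+e+u)-M(\theta+e-u)|\le2k^{-3},\qquad |u|<\hat\rho. \tag{9}$$
Taking $u=e$ and using Condition 1, we find $e=o(1)$. In particular $|e|\le\rho/4$ for large $k$. For $|v|\le\rho/2$, take $u=v+e$ in (9) and use the symmetry about $\theta$. This gives
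$$|M(\theta+v+2e)-M(\theta+v)|\le2k^{-3}.$$
If $e\ne0$, let $l$ be the least integer with $2l|e|>\rho/2$, so that $l\le\rho/(2|e|)$. Adding the last inequality over $v=0,2e,\dots,2(l-1)e$, we obtain
$$0<M(\theta)-\sup_{|x-\theta|\ge\rho/2}M(x)\le2lk^{-3}\le\rho k^{-3}/|e|.$$
Hence $e=O(k^{-3})$.

If $\rho=R$, then $\hat\rho=\rho$. Otherwise, since $G$ is a ladder, there is $\rho'\in(\rho,R]$ such that $G$ does not meet $(\rho,\rho')$. Some $u$ with $|u|<\rho'$ has $M(\theta+u)\ne M(\theta-u)$. As $e=o(1)$, (9) forces $\hat\rho<\rho'$ for large $k$. Thus $\lfloor\hat\rho\rfloor=\lfloor\rho\rfloor$, and the lemma is proved.

It follows that on $A_k$ we have $\hat m(u)=M(\theta+u)+O(k^{-3})$ for $|u|\le r$. Therefore, uniformly for $|u|\le r-1/k$,
$$\hat g(u)=\nabla M_k(\theta+u)+O(k^{-2}),\qquad \hat\sigma(\hat t+u)=\sigma_k(\theta+u)+o(1). \tag{10}$$

LEMMA 2. *On $A_k$ we have $\hat J=J(r)+o(1)$ and $w=O(1)$. In particular, for large $k$ the stage is not idle on $A_k$.*

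PROOF. It suffices to argue along an arbitrary sequence of outcomes, one from each $A_k$. Put
$$s_k(u)=\tfrac12\{\sigma_k(\theta+u)+\sigma_k(\theta-u)\},\qquad f_k=(g*\kappa_k)/s_k.$$
By (10), $\hat g/\hat s=f_k+o(1)$ at all admissible spans.

By Lebesgue's differentiation theorem, $f_k(u)\to f(u)$ for almost every $u$ with $|u|<r$. The same is true with $u$ on the left replaced by the nearest lattice point, since $f_k$ has Lipschitz constant $O(k)$. The matrix $J(r)$ is a limit of finite convex combinations of the matrices $f(u)f(u)^{\mathsf T}$ at such points, and the coefficients can be approximated by multiples of $1/k$. Consequently
$$\limsup\operatorname{tr}\hat J^{-1}\le\operatorname{tr}V(r). \tag{11}$$

In the other direction, Jensen's inequality gives $s_k\ge s*\kappa_k$. For $|u|\le r-1/k$, the function
$$p_u(v)=s(v)\kappa_k(u-v)/(s*\kappa_k)(u)$$
is a density on $|v|\le r$, and $f_k(u)$ is $\int fp_u\,dv$ multiplied by a number in $(0,1]$. By Schwarz's inequality,
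$$f_k(u)f_k(u)^{\mathsf T}\le\int ff^{\mathsf T}p_u\,dv\in\mathcal J(r).$$
So any limit point $J^*$ of the bounded sequence $\hat J$ satisfies $J^*\le J'$ for some $J'\in\mathcal J(r)$. By (11), $J^*$ is nonsingular and
$$\operatorname{tr}V(r)\le\operatorname{tr}(J')^{-1}\le\operatorname{tr}(J^*)^{-1}\le\operatorname{tr}V(r).$$
Equality holds throughout, whence $J^*=J'=J(r)$. The bound on $w$ now follows from (10) and Condition 2.

Let $\mathcal F_n$ be generated by all that precedes step $n$, including survey $k$. Put
$$D_n=X_n-\theta-w(c_n)[y_n-\hat m(c_n)]_n,\qquad \mu_n=E(D_n\mid\mathcal F_n),$$
$$\eta_n=-w(c_n)(y_n-M(x_n))1_{A_k},\qquad b_n=E|Z_n-\theta|^2.$$
The $\eta_n$ are martingale differences, and (5) reads
$$Z_{n+1}-\theta=(1-1/n)(Z_n-\theta)+D_n/n. \tag{12}$$

LEMMA 3. *As $n\to\infty$,*

(a) $E|D_n-\eta_n|^2\to0$;

(b) $(E|\mu_n|^2)^{1/2}=o(b_n^{1/2}+n^{-1/2})$;

(c) *$E(\eta_n\eta_n^{\mathsf T}\mid\mathcal F_n)\to V(r)$ in mean, and the $|\eta_n|^2$ are uniformly integrable.*

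PROOF. We always have $|D_n|=O(kn)$. By (7), the event $A_k^c$ is therefore negligible in all three assertions, and we work on $A_k$ with $k$ large. Lemma 1 gives
$$|X_n-\theta|\le\min\{|Z_n-\theta|,\,2k^{-2}\}. \tag{13}$$
Indeed, if $X_n\ne Z_n$, then $|Z_n-\theta|\ge k^{-2}-|\hat t-\theta|\ge|\hat t-\theta|$.

It follows that $M(x_n)-\hat m(c_n)=O(1/k)$. By Condition 2, the part removed by the truncation at $n$ has conditional mean $O(1/n)$ and conditional mean square $o(1)$. Since $w=O(1)$, (a) follows.

For $|u|\le r-1/k$, we have $M_k(\theta+u)=M_k(\theta-u)$ and $\nabla M_k(\theta+u)=-\nabla M_k(\theta-u)$. Taylor's formula, with (10) and (13), gives
$$\tfrac12\{M_k(X_n+u)-M_k(X_n-u)\}=\hat g(u)^{\mathsf T}(X_n-\theta)+O(k^{-1}|X_n-\theta|).$$
Apply (3) to $F(u)=M_k(X_n+u)-\hat m(u)$, recalling that $\hat m$ is even. We obtain
$$E\{w(c_n)(y_n-\hat m(c_n))\mid\mathcal F_n\}=X_n-\theta+O(k^{-1}|X_n-\theta|).$$
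Thus $\mu_n=O(k^{-1}|Z_n-\theta|+n^{-1})$, which proves (b).

Finally, (10) and (13) give $\sigma_k^2(X_n+c_n)=\hat\sigma^2(\hat t+c_n)+o(1)$. By (4) and Lemma 2, the conditional covariance of $\eta_n$ is $\hat J^{-1}+o(1)=V(r)+o(1)$. Uniform integrability follows from Condition 2 and the bound on $w$. This proves (c).

THEOREM 1. *Under Conditions 1, 2 and 3, the procedure of Section 3 satisfies*
$$\lim_{N\to\infty}N\,E|T_N-\theta|^2=\operatorname{tr}V(\lfloor\rho\rfloor).$$

PROOF. Squaring (12) and taking expectations, we get
$$b_{n+1}=\Big(1-\frac1n\Big)^2b_n+\frac2n\Big(1-\frac1n\Big)E(Z_n-\theta)^{\mathsf T}\mu_n+\frac{E|D_n|^2}{n^2}.$$
By Lemma 3, $E(Z_n-\theta)^{\mathsf T}\mu_n=o(b_n+1/n)$ and $E|D_n|^2\to\operatorname{tr}V(r)$. Chung's lemma applies with $\alpha=2$ and $\beta=\operatorname{tr}V(r)$. It gives $nb_n\to\operatorname{tr}V(r)$, and (6) completes the proof.

**5. Convergence to the Normal Distribution.** The principal result needs no further conditions.

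THEOREM 2. *Under Conditions 1, 2 and 3, the procedure of Section 3 makes $N^{1/2}(T_N-\theta)$ asymptotically normal, with mean zero and covariance matrix $V(\lfloor\rho\rfloor)$.*

PROOF. By (12),
$$n(Z_{n+1}-\theta)=\sum_{i\le n}\eta_i+\sum_{i\le n}\mu_i+\sum_{i\le n}(D_i-\eta_i-\mu_i). \tag{14}$$
Theorem 1 and Lemma 3(b) give $(E|\mu_i|^2)^{1/2}=o(i^{-1/2})$, so the second sum has mean square $o(n)$. The terms of the third sum are martingale differences with mean squares at most $E|D_i-\eta_i|^2$. By Lemma 3(a), it too has mean square $o(n)$.

For the first sum we use the martingale central limit theorem [13, Corollary 3.1]: if the averages of the conditional covariances converge in probability to a constant matrix and Lindeberg's condition holds, then $n^{-1/2}\sum_{i\le n}\eta_i$ is asymptotically normal with that covariance. Both requirements follow from Lemma 3(c). The theorem now follows from (6).

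By (7) and Lemma 2, $\hat J^{-1}\to V(\lfloor\rho\rfloor)$ with probability one, so Theorem 2 yields asymptotic confidence ellipsoids.

As an example, let $d=1$, let $\sigma$ be constant, and let $M(x)=K-K'(x-\theta)^2$ for $|x-\theta|\le\rho$. Then (2) gives $V(r)=\sigma^2/(2K'r)^2$. With the ladder $\{R\gamma^j\}$ the limiting variance is less than $\gamma^{-2}V(\rho)$, whatever the value of $\rho$.

**6. An Information Bound.** We now show that symmetry within distance $r$ cannot yield more than $V(r)$, wherever the observations are taken. In this section only, we add the following condition.

CONDITION 4. *$M$ is continuously differentiable and $\sigma$ is continuous.*

THEOREM 3. *Let $H$ satisfy Conditions 1 to 4, and let $0<r\le\rho$ and $v<\operatorname{tr}V(r)$. There is a family $H_t$, indexed by $t$ in a ball about the origin of $\mathbb R^d$, with these properties.*

(a) *$H_0=H$, and $dH_t/dH\to1$ uniformly as $t\to0$. Each $H_t$ satisfies Conditions 1, 2 and 3, has its maximum at $\theta+t$, and has radius at least $r$.*

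(b) *For every procedure and every nonempty open set $O$ of indices,*
$$\liminf_{N\to\infty}\ \sup_{t\in O}N\,E_t|T_N-\theta-t|^2>v.$$

(c) *For every procedure, $\limsup_N N\,E_t|T_N-\theta-t|^2\ge v$ for a dense set of $t$.*

PROOF. Take $\theta=0$ and $0<\epsilon<1$. Constants $C$ do not depend on $\epsilon$.

The function $h_0=g(1-\sigma/s)$ is continuous and vanishes at $0$. It is even on $|u|\le r$, being there a product of two odd functions. Also $(g-h_0)/\sigma=f$. Choose a smooth even function $h$ which vanishes near $0$ and is within $\epsilon$ of $h_0$ on $|u|\le r$. Then choose $\delta>0$ so that every value of $(g-h)/\sigma$ on $|x|\le r+2\delta$ is within $C\epsilon$ of a value of $f$ on $|u|\le r$.

Let $\chi$ be smooth with $0\le\chi\le1$, equal to $1$ on $|x|\le r+\delta$ and to $0$ on $|x|\ge r+2\delta$. Define
$$M_t(x)=M(x)+\chi(x)\{M(x-t)+t^{\mathsf T}h(x-t)-M(x)\}.$$
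For $|t|<\delta$, $M_t$ is symmetric about $t$ within distance $r$. For small $t$ it equals $M(x-t)$ on a fixed neighbourhood of $0$, and everywhere it equals $M+O(|t|)$. So it satisfies Condition 1 with maximum at $t$. Moreover, $\nabla_tM_t\to-\chi(g-h)$ uniformly as $t\to0$.

Write $z=y-M(x)$ and, with expectations under $H(\cdot\mid x)$, put
$$q(y,x)=\frac{[z]_B-E[z]_B}{E(z[z]_B)}.$$
By Condition 2 we may fix $B$ so large that $E(z[z]_B)\ge\sigma^2(x)/(1+\epsilon)$ for all $x$. Then $q$ is bounded, $Eq=0$ and $Ezq=1$. Since $[z]_B^2\le z[z]_B$, we also have $Eq^2\le(1+\epsilon)/\sigma^2(x)$. For small $t$ define
$$dH_t(y\mid x)=\{1+(M_t(x)-M(x))q(y,x)\}\,dH(y\mid x).$$
This is a probability distribution with mean $M_t(x)$, and its density relative to $H$ lies between $\frac12$ and $2$. Thus (a) holds.

The Fisher information about $t$ in one observation at $x$ is
$$\nabla_tM_t\,(\nabla_tM_t)^{\mathsf T}\int\frac{q^2\,dH}{1+(M_t-M)q}.$$
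If the ball of indices is small enough, this is at most $f(u)f(u)^{\mathsf T}+C\epsilon I$ for some $|u|\le r$ depending on $x$. By continuity, $f(u)f(u)^{\mathsf T}\in\mathcal J(r)$.

For any procedure, the likelihood ratio of $N$ observations relative to $t=0$ is a product of the densities just defined. It is bounded above and below and has a bounded continuous gradient in $t$. Its score is a sum of martingale differences, so the information $I_N(t)$ is the sum of the expected informations of the single observations.

Let $\lambda$ be a smooth prior density with compact support in $O$ and finite information matrix $I(\lambda)$. Since $\mathcal J(r)$ is compact and convex, $\int I_N\lambda\,dt\le N(J_N+C\epsilon I)$ for some $J_N\in\mathcal J(r)$. The van Trees inequality (see [12]) states that
$$\int E_t(T_N-t)(T_N-t)^{\mathsf T}\lambda(t)\,dt\ge\Big(\int I_N\lambda\,dt+I(\lambda)\Big)^{-1}.$$
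Hence the lower limit in (b) is at least $\min_{J\in\mathcal J(r)}\operatorname{tr}(J+C\epsilon I)^{-1}$. By compactness this tends to $\operatorname{tr}V(r)$ as $\epsilon\to0$. A small enough $\epsilon$ gives (b).

If (c) failed, some ball would be covered by the sets
$$\{t:N\,E_t|T_N-t|^2\le v\text{ for all }N\ge j\},\qquad j=1,2,\dots.$$
These sets are closed, by Fatou's lemma. By Baire's theorem one of them contains a ball, contrary to (b). This proves the theorem.

The value of $\operatorname{tr}V(r)$ for $H_t$ tends to that for $H$ as $t\to0$, because the corresponding functions $f$ converge uniformly on $|u|\le r$. So, under Condition 4, Theorems 1 and 3 match whenever $\rho$ belongs to the ladder.

**7. The Limits of Adaptation.** It remains to ask whether the rounding of $\rho$ can be avoided, and whether Condition 3 can be relaxed. Both answers rest on one construction.

Let $\mathcal P$ be the set of pairs $(m,\theta)$, with $\theta\in\mathbb R^d$ and $m\in C^2(\mathbb R)$, such that $m(x)+x^2/2$ and its first two derivatives are bounded, $|m''+1|\le\frac12$, and $m'(\theta_1)=0$. It is complete in the metric $\|m-\tilde m\|_{C^2}+|\theta-\tilde\theta|$. Identify $(m,\theta)$ with the family $H$ of normal distributions with variance one and mean
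$$M(x)=m(x_1)-\sum_{i=2}^d|x_i-\theta_i|.$$
Every member satisfies Conditions 1 and 2.

For $0<\rho<R$, let $\mathcal P(\rho)$ consist of the members of radius exactly $\rho$ for which $\sup|m''+1|<\frac12$ and $m''=-1$ on $[\theta_1-\rho,\theta_1+\rho]$. For these, on $|u|\le\rho$, we have $f(u)=-(u_1,\operatorname{sgn}u_2,\dots,\operatorname{sgn}u_d)$. Densities which are even in each coordinate and concentrate near $(\pm r,0,\dots,0)$ show that
$$\operatorname{tr}V(r)\le r^{-2}+d-1,\qquad r\le\rho. \tag{15}$$

We shall use the following observation. *If $\sup|m''+1|<\frac12$ and $m''=-1$ on a neighbourhood of $[\theta_1-\rho,\theta_1+\rho]$, then $(m,\theta)$ is a limit of members of $\mathcal P(\rho)$.* To see this, add to $m$ a small multiple of a smooth function which is positive on $(\theta_1+\rho,\theta_1+\rho+1)$ and zero elsewhere.

Fix a procedure. Suppose two members of $\mathcal P$ have $\sup|M-\tilde M|\le\Delta$, and let $\Lambda$ be the likelihood ratio of the first $N$ observations. Successive conditioning gives $E\Lambda^p\le\exp\{p(p-1)N\Delta^2/2\}$ for $p>1$. By Hölder's inequality, any event $A$ determined at time $N$ satisfies
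$$\tilde P(A)\le\exp\{(p-1)N\Delta^2/2\}\,P(A)^{1-1/p}. \tag{16}$$
Also $E(\Lambda-1)^2\le e^{N\Delta^2}-1$, so the law of $T_N$ is continuous on $\mathcal P$ in total variation. Therefore the set
$$\mathcal O_j=\{H\in\mathcal P:P(N^{1/2}|T_N-\theta|>j)>\tfrac12\text{ for some }N\}$$
is open. If $H$ belongs to every $\mathcal O_j$, then $N^{1/2}(T_N-\theta)$ is not bounded in probability under $H$.

LEMMA 4. *Let $H\in\mathcal P(\rho)$, $0<\rho'<\rho$ and $j\ge1$. Then $H$ is a limit of members of $\mathcal P(\rho')\cap\mathcal O_j$ in each of the following cases.*

(a) *Under $H$, $N^{1/2}(T_N-\theta)$ has a normal limit with mean zero and covariance $\Sigma$, and $\operatorname{tr}\Sigma<(\rho')^{-2}+d-1$.*

(b) *Under $H$, $N^{1/2}(T_N-\theta)$ is bounded in probability, and $\rho'$ is sufficiently small, depending on $H$ and $j$.*

PROOF. For small $t>0$ we move one coordinate $\theta_i$ to $\theta_i+t$. If $i\ge2$, leave $m$ unchanged and put $\ell=1$. If $i=1$, take any $\ell>\rho'$ and a smooth compactly supported $\psi$ with $|\psi|\le\ell$ and $\psi(u)=u$ on a neighbourhood of $[-\rho',\rho']$. Replace $m(x)$ by $m(x)+t\psi(x-\theta_1)$, which has its maximum at $\theta_1+t$.

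In either case we obtain $H_t\in\mathcal P$ with $H_t\to H$ and $\sup|M_t-M|\le\ell t$. For small $t$, the observation above shows that $H_t$ is a limit of members of $\mathcal P(\rho')$. Since $\mathcal O_j$ is open, it suffices to show that $H_t\in\mathcal O_j$ for arbitrarily small $t$.

Let $t=aN^{-1/2}$ with $a>j$, and let
$$A=\{N^{1/2}(T_{N,i}-\theta_i)\ge a-j\}.$$
Outside $A$, the distance from $T_N$ to the maximum of $M_t$ exceeds $jN^{-1/2}$. We need only show that $P_t(A)<\frac12$ for large $N$.

In case (a), either $\Sigma_{11}<(\rho')^{-2}$ or $\Sigma_{ii}<1$ for some $i\ge2$. We may therefore choose $i$, $\ell$, $v>\Sigma_{ii}$ and $p>1$ with $pv\ell^2<1$. The normal limit gives $\limsup P(A)\le\exp\{-(a-j)^2/(2v)\}$. By (16),
$$\limsup_NP_t(A)\le\exp\Big\{\frac{p-1}2\Big(\ell^2a^2-\frac{(a-j)^2}{pv}\Big)\Big\},$$
which is less than $\frac12$ when $a$ is large.

In case (b), take $i=1$ and choose $a$ so that $P(A)\le\frac1{16}$ for all $N$. If $\rho'<1/a$, we may take $\ell=1/a$. Then (16) with $p=2$ gives $P_t(A)\le e^{1/2}/4<\frac12$. The lemma is proved.

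Let $\phi$ be any function on $(0,R]$ with $0<\phi(\rho)\le\rho$. Call $\phi$ *attainable* if there is one procedure such that, for every $H$ satisfying Conditions 1, 2 and 3, $N^{1/2}(T_N-\theta)$ has a normal limit with mean zero and covariance of trace at most $\operatorname{tr}V(\phi(\rho))$.

THEOREM 4. *The following statements are equivalent.*

(i) *$\phi$ is attainable.*

(ii) *For each $a\in(0,R)$ there is $a^+\in(a,R]$ such that $\phi(\rho)\le a$ for $a\le\rho<a^+$.*

(iii) *There is a ladder for which $\phi(\rho)\le\lfloor\rho\rfloor$ for all $\rho$.*

*In particular, $\phi(\rho)=\gamma\rho$ is attainable for every $0<\gamma<1$, and is not attainable for $\gamma=1$.*

PROOF. Theorem 2 and the monotonicity of $\operatorname{tr}V$ show that (iii) implies (i).

Assume (ii). In each interval $[R/(j+1),R/j]$ form a transfinite sequence as follows. Start at the left end, pass from $a$ to $\min(a^+,R/j)$, take suprema at limit ordinals, and stop at the right end. The sequence is strictly increasing, so it does stop, and its terms form a closed well ordered set. The union of these sets is a ladder. If $a=\lfloor\rho\rfloor$, then either $\rho=a$ or $a<\rho<a^+$. In both cases $\phi(\rho)\le a$, which is (iii).

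Finally, assume (i) and suppose that (ii) fails at $a$. There are then numbers $\rho_j<R$, strictly decreasing to $a$, with $\phi(\rho_j)>a$. Passing to a subsequence, we may suppose that $\rho_{j+1}<\phi(\rho_j)$. By (15), case (a) of Lemma 4 applies to every $H\in\mathcal P(\rho_j)$ with $\rho'=\rho_{j+1}$.

Start with any $H_1\in\mathcal P(\rho_1)$ and a closed ball $B_1$ about it. By the lemma we can choose inductively $H_{j+1}\in\mathcal P(\rho_{j+1})$ and a closed ball
$$B_{j+1}\subset B_j\cap\mathcal O_j \tag{17}$$
with centre $H_{j+1}$ and positive radius at most $2^{-j}$. The $H_j$ converge to a member $H$ of every $\mathcal O_j$. This member has $m''=-1$ on $[\theta_1-a,\theta_1+a]$, so it satisfies Conditions 1, 2 and 3. Yet $N^{1/2}(T_N-\theta)$ is not bounded in probability under $H$, contrary to (i). This completes the proof.

Thus every attainable guarantee of this form is already provided by one of the procedures of Section 3. When $d=1$, the proof of necessity uses only normal errors and strongly concave functions which are exact parabolas near $\theta$. The obstruction is therefore present in the parabolic case which motivated [7].

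THEOREM 5. *Let $\omega\ge0$ be nondecreasing on $(0,R]$, and let $\mathcal H_\omega$ be the class of $H$ satisfying Conditions 1 and 2 and*
$$|M(\theta+u)-M(\theta-u)|\le\omega(|u|),\qquad 0<|u|\le R.$$
*There is a procedure for which $N^{1/2}(T_N-\theta)$ is bounded in probability under every $H\in\mathcal H_\omega$ if and only if $\omega$ vanishes near zero.*

PROOF. Sufficiency follows from Theorem 2. Suppose that $\omega>0$ everywhere and that such a procedure exists. For $H_j=(m_j,\theta^j)\in\mathcal P$ write
$$\Delta_j(u)=m_j(\theta_1^j+u)-m_j(\theta_1^j-u).$$
We construct $H_j\in\mathcal P(\rho_j)$ and balls satisfying (17), with the additional property
$$|\Delta_j(u)|\le(1-2^{-j})\omega(u),\qquad 0<u\le R. \tag{18}$$

For $j=1$, take $H_1\in\mathcal P(R/2)$ with $m_1$ sufficiently near $-x^2/2$. If (18) holds for $j$, then $H_j\in\mathcal H_\omega$, and case (b) of Lemma 4 applies. Fix a small enough $\rho_{j+1}$, and choose $H_{j+1}\in\mathcal P(\rho_{j+1})\cap\mathcal O_j$ in the interior of $B_j$, so near to $H_j$ that
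$$|\Delta_{j+1}-\Delta_j|\le2^{-j-1}\omega(\rho_{j+1})\qquad\text{on }[0,R].$$
Since $\Delta_{j+1}$ vanishes on $[0,\rho_{j+1}]$ and $\omega$ is nondecreasing, (18) holds for $j+1$. Choose $B_{j+1}$ as before.

The limit of the $H_j$ belongs to $\mathcal H_\omega$ and to every $\mathcal O_j$. This contradiction proves the theorem.
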